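\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{Sharp Damping Thresholds for Nesterov's ODE\\ in $N$-Player Smooth Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Nesterov's ODE $\ddot x+\frac rt\dot x+F(x)=0$ near an equilibrium of a smooth $N$-player game with pseudo-gradient $F$ and Jacobian $G$. For quadratic games and $r=3$, Paek proved generic instability when $G$ has an eigenvalue outside $\R_{\ge0}$, and convergence when $G$ is diagonalizable with spectrum in $\R_{\ge0}$. We treat nonquadratic costs, defective $G$, and every $r>0$.

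For $N\ge2$, a positive spectrum guarantees asymptotic stability in all quadratic games exactly when $r>2N-2$, and in all smooth games exactly when $r>3N-2$. A given diagonalizable $G$ with positive spectrum guarantees it in all smooth games exactly when $r>2/(q-2)$, where $q\ge3$ is the lowest order of a resonance among the square roots of the eigenvalues. If the largest Jordan block has size $m\ge2$, the threshold lies between $3m-2$ and $4m-2$. It equals $3m-2$ when there is no third-order resonance, and $4m-2$ is attained. We also classify all quadratic games, and extend both generic instability and convergence to a continuum of equilibria to nonlinear games. At $r=3$, quadratic games tolerate Jordan blocks of size two, but any such block can be destabilized by quartic terms in the costs.
\end{abstract}

\section{Introduction}
Nesterov's accelerated gradient descent (NAGD) \cite{nesterov} is modeled in continuous time by the equation of Su, Boyd, and Cand\`es \cite{su},
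\begin{equation}
\ddot x(t)+\frac rt\,\dot x(t)+F(x(t))=0, \label{eq:ode}
\end{equation}
in which $F$ is the gradient of the objective and the standard damping is $r=3$. In a game, $F$ is the pseudo-gradient. Its Jacobian $G$ at an equilibrium need not be symmetric, and in general there is no decreasing energy. For $F(x)=Gx$ and $r=3$, Paek \cite[Thm.~3]{paek} showed that almost every trajectory grows exponentially if some eigenvalue is outside $\R_{\ge0}$, and that every trajectory converges to a point of $\N(G)$ if $G$ is diagonalizable with spectrum in $\R_{\ge0}$. Defective matrices, other values of $r$, and nonlinear games are left open there.

This paper addresses the three questions together. The nonlinear one does not reduce to the linear one. Linearized solutions decay only like a power of $t$, so resonant nonlinear terms can accumulate and overcome the damping. We determine how much damping prevents this.

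\subsection{Contributions}
We first give a necessary and sufficient condition for convergence in quadratic games, for every $G$ and $r$ (Theorem~\ref{thm:quad}), and nonlinear versions of both parts of Paek's theorem (Theorem~\ref{thm:nonlin}).

The main results concern the damping for which a Jacobian $G$ with positive spectrum guarantees asymptotic stability, whatever the higher-order terms of the costs. Theorem~\ref{thm:diag} finds the exact range for every diagonalizable $G$. Theorem~\ref{thm:jordan} finds it for every defective $G$ without third-order resonances, and gives sharp general bounds in the presence of such resonances. Together they settle every matrix when $r\le4$ (Corollary~\ref{cor:three}) and yield the exact condition $r>3N-2$ for the class of all $N$-player games (Corollary~\ref{cor:N}). Remark~\ref{rem:open} lists the resonant defective cases in which we obtain only bounds.

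\subsection{Related Work}
The closest work is \cite{paek}, whose Bessel solutions build on those of \cite{su}; Lemma~\ref{lem:hankel} below is a matrix form of the same idea. Ochoa, Abdelgalil, and Poveda \cite{oap} proved instability for a class of linear non-conservative fields by averaging, and left nonlinear instability for future work. The stability results for nonlinear non-potential fields in \cite{oap,op} use restarts, which keep the damping from vanishing. For gradient fields, vanishing damping is analyzed in \cite{ceg}, and point convergence and its damping threshold in \cite{jr,morteza}. These analyses need a potential. Theorem~\ref{thm:nonlin}(a) is a second-order counterpart of the avoidance results for gradient play in \cite{mrs}.

Several of our tools come from the stability theory of autonomous systems: normal forms \cite{arnold}, their reversible structure \cite{sevryuk}, Chetaev functions for resonant equilibria \cite{ks}, and quasi-homogeneous truncation \cite{kf}. Without damping, the instability caused by a cubic force at a Jordan block of size two is classical in Hamiltonian mechanics \cite{sokolskii}. Sultanov has studied stability under perturbations that decay in time, for planar systems \cite{sultanov1} and for coupled oscillators \cite{sultanov2}. To our knowledge, the thresholds in Theorems~\ref{thm:diag} and~\ref{thm:jordan} are new.

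\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:modal} constructs the coordinates used in the proofs. The theorems are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. The Appendix contains the longest proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $|k|_1=\sum_j|k_j|$, and $e_j$ for the standard basis vectors. The spectrum and null space of $G$ are $\spec G$ and $\N(G)$. \emph{Positive spectrum} means $\spec G\subset(0,\infty)$, and \emph{smooth} means $C^\infty$. Positive constants $C$, and those implicit in $O(\cdot)$, may depend on $F$, $r$, and $t_0$.

\subsection{Smooth Games and the Pseudo-Gradient}
Player $i$ chooses $x_i\in\R$ and pays a smooth cost $J_i(x)$. The pseudo-gradient is $F=(\partial J_i/\partial x_i)_{i=1}^N$. We place a zero of $F$ at the origin and write
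\[
F(x)=Gx+f(x),\qquad f(x)=O(|x|^2).
\]
Quadratic games have $f=0$. If all $G_{ii}>0$, the origin is a strict local Nash equilibrium. Every smooth vector field is locally a pseudo-gradient, since $J_i$ can be obtained by integrating $F_i$ in $x_i$.

\subsection{NAGD Game Dynamics}
We consider \eqref{eq:ode} with $r>0$ for $t\ge t_0$, where $t_0>0$ is fixed. A \emph{trajectory} is the pair $X=(x,\dot x)$. Real linear changes of $x$ preserve the form of \eqref{eq:ode}.

If $G$ has positive spectrum, its principal square root $\Omega$ is real and has the same Jordan block sizes as $G$. In that case we use real coordinates in which $\Omega$ is in upper Jordan form. Its diagonal entries $\omega=(\omega_1,\dots,\omega_N)$ are the \emph{frequencies}.

\section{Hankel Coordinates and Resonant Normal Form}\label{sec:modal}

\subsection{Matrix Hankel Solutions}
\begin{lemma}[Hankel coordinates]\label{lem:hankel}
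Let $G$ have positive spectrum. There are real-linear isomorphisms $\mathcal T(\tau):\C^N\to\R^{2N}$, smooth in $\tau\in[0,1/t_0]$ and acting on each Jordan block separately, with $\mathcal T(0)z=(\re z,-\Omega\im z)$, such that $X=\mathcal T(1/t)z$ turns \eqref{eq:ode} into
\begin{equation}
\dot z=\Big(i\Omega-\frac r{2t}\Big)z+g(z,1/t),\qquad
g(z,\tau)=\mathcal T(\tau)^{-1}\big(0,-f(x)\big). \label{eq:z}
\end{equation}
Here $x$ is the position part of $\mathcal T(\tau)z$. In particular, $g(z,0)=i\Omega^{-1}f(\re z)$.
\end{lemma}
\begin{proof}
For $\re\zeta>0$ put
\[
h(\zeta,\tau)=\frac1{\Gamma(r/2)}\int_0^\infty e^{-s}s^{r/2-1}\Big(1+\frac{is\tau}{2\zeta}\Big)^{r/2-1}ds .
\]
This function is smooth for $\tau\in\R$ and holomorphic in $\zeta$, and $h(\zeta,0)=1$. Hankel's integral formula \cite[\S6.12]{watson} says that $t^{-r/2}e^{i\zeta t}h(\zeta,1/t)$ is a constant multiple of $t^{(1-r)/2}H^{(1)}_{(r-1)/2}(\zeta t)$. It therefore solves $\ddot y+\frac rt\dot y+\zeta^2y=0$.

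Let $H(\tau)=h(\Omega,\tau)$, defined by the holomorphic functional calculus, and set
\[
\mathcal T(\tau)z=\Big(\re\big[H(\tau)z\big],\ \re\big[\big((i\Omega-\tfrac{r\tau}2)H(\tau)-\tau^2H'(\tau)\big)z\big]\Big).
\]
Then $\mathcal T(1/t)$ maps each curve $t^{-r/2}e^{i\Omega t}c$, $c\in\C^N$, to a trajectory of the linearized equation. Since $\mathcal T(0)$ is invertible, so is $\mathcal T(1/t)$ for large $t$, and hence for all $t$ by uniqueness of solutions. Variation of constants gives \eqref{eq:z}.
\end{proof}

\subsection{Removal of Nonresonant Terms}
Call a monomial $\tau^nz^\alpha\bar z^\beta e_j$ \emph{resonant} if $(\alpha-\beta-e_j)\cdot\omega=0$. Its \emph{degree} is $|\alpha|_1+|\beta|_1$, and its \emph{total degree} is $n+|\alpha|_1+|\beta|_1$. The next lemma is the Poincar\'e--Dulac procedure \cite{arnold} with $\tau=1/t$ as an extra variable.

\begin{lemma}[Normal form]\label{lem:nf}
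Let $G$ have positive spectrum, let $f=O(|x|^d)$ with $d\ge2$, and let $K\ge1$ be an integer. A polynomial substitution $w=z+\phi(z,1/t)$ with $\phi=O(|z|^d)$ gives
\begin{equation}
\dot w=\Big(i\Omega-\frac r{2t}\Big)w+p(w,1/t)+O\big(|w|^d(|w|+1/t)^K\big) \label{eq:nf}
\end{equation}
uniformly for small $w$ and $t\ge t_0$. Here $p$ is a finite linear combination of resonant monomials of degree at least $d$. The coefficients of $p(\cdot,0)$ are purely imaginary, and its terms of degree $d$ are the resonant terms of degree $d$ in $i\Omega^{-1}f(\re w)$. Moreover, $|w|$ and $|X|$ are comparable uniformly in $t$.
\end{lemma}
\begin{proof}
Let $\phi$ consist of monomials of total degree $n$ and degree at least $d$. Since $\dot\tau=-\tau^2$, the substitution $w=z+\phi$ leaves terms of lower total degree unchanged and adds
\[
\mathcal L\phi=D_z\phi\,[i\Omega z]-i\Omega\phi
\]
to those of total degree $n$. The nonlinear part remains $O(|w|^d)$. Splitting $\Omega$ into its diagonal and nilpotent parts splits $\mathcal L$ into two commuting operators. The first multiplies a monomial by $i(\alpha-\beta-e_j)\cdot\omega$, and the second is nilpotent. Thus $\mathcal L$ is invertible on the span of the nonresonant monomials. We use this to remove them for $n=d,\dots,d+K-1$ in turn. The remainder is $O(|w|^d)$ and its $w$-derivatives of order $d$ are $O((|w|+\tau)^K)$, which gives \eqref{eq:nf}. Each substitution is $C^1$-close to the identity on a ball independent of $\tau\in[0,1/t_0]$.

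At $\tau=0$ the vector field $Z$ in \eqref{eq:z} satisfies $Z(\bar z)=-\overline{Z(z)}$, so its Taylor coefficients are imaginary. The operator $\mathcal L/i$ has a real matrix and preserves the power of $\tau$. Hence $\phi(\cdot,0)$ has real coefficients and commutes with conjugation, and the symmetry survives each step.
\end{proof}

\subsection{Persistence of Growth}
We also need a standard Lyapunov construction.

\begin{lemma}[Growing cone]\label{lem:growth}
Let $A$ be a real matrix with an eigenvalue of positive real part. There are $\kappa,\eta>0$ and a quadratic form $V$, positive at some vector, such that
\[
|\dot\xi-\rho A\xi|\le\eta\rho|\xi|,\quad \rho=\rho(t)>0
\qquad\Longrightarrow\qquad \frac d{dt}V(\xi)\ge2\kappa\rho V(\xi).
\]
\end{lemma}
\begin{proof}
Choose $\kappa>0$ so that $B=A-\kappa I$ is hyperbolic with a nontrivial unstable subspace. Split $\xi=\xi_++\xi_-$ into unstable and stable parts and put
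\[
V(\xi)=\int_0^\infty\big(|e^{-sB}\xi_+|^2-|e^{sB}\xi_-|^2\big)\,ds .
\]
Then $DV(\xi)A\xi=2\kappa V+|\xi_+|^2+|\xi_-|^2\ge2\kappa V+|\xi|^2/2$. The last term absorbs the perturbation when $\eta$ is small.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{definition}[Stability determined by the Jacobian]
The origin is \emph{stable} if, for each $\delta>0$, all trajectories with sufficiently small $X(t_0)$ exist and satisfy $|X(t)|<\delta$ for $t\ge t_0$. Otherwise it is \emph{unstable}. It is \emph{asymptotically stable} if it is stable and $X(t)\to0$ for all small $X(t_0)$.

A matrix $G$ is \emph{$r$-stable} if the origin is asymptotically stable for every smooth $F$ with $F(0)=0$ and $DF(0)=G$. It is \emph{$r$-unstable} if the origin is unstable for some polynomial $F$ of this kind.
\end{definition}

If a direct summand of $G$ is $r$-unstable, so is $G$: let $f$ act only on that summand and give the other coordinates zero initial data. In proofs of $r$-instability we may therefore discard Jordan blocks.

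\subsection{Quadratic Games}
\begin{theorem}[Classification of quadratic games]\label{thm:quad}
Let $F(x)=Gx$, and let $m$ be the largest size of a Jordan block with positive eigenvalue ($m=1$ if there is none). All trajectories converge if and only if
\begin{enumerate}
\item[(i)] $\spec G\subset\R_{\ge0}$;
\item[(ii)] $r>2m-2$;
\item[(iii)] either $G$ is nonsingular, or $\N(G^2)=\N(G)$ and $r>1$.
\end{enumerate}
All trajectories are bounded if and only if the same conditions hold with $r\ge2m-2$ in (ii). If there are positive eigenvalues, the corresponding component of $X(t)$ is $O(t^{m-1-r/2})$, and has exactly this order for almost all initial data.
\end{theorem}
\begin{proof}
If (i) fails, $A=\left[\begin{smallmatrix}0&I\\-G&0\end{smallmatrix}\right]$ has an eigenvalue of positive real part. Lemma~\ref{lem:growth} with $\rho=1$ and $t\ge r/\eta$ then gives exponentially growing trajectories.

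Assume (i). On the spectral subspace of the positive eigenvalues, Lemma~\ref{lem:hankel} gives $X=\mathcal T(1/t)\,t^{-r/2}e^{i\Omega t}c$. Here $|e^{i\Omega t}c|=O(t^{m-1})$, and the order is exact for $c$ outside a proper subspace. A limit of $X$ must lie in $\N(G)\times\{0\}$, so this component converges only if it tends to zero. This accounts for (ii) and the rate.

On $\N(G)$ we have $\dot x(t)=(t_0/t)^r\dot x(t_0)$, so convergence and boundedness are each equivalent to $r>1$. Finally, if $Gv\ne0$ and $G^2v=0$, then $v-\frac{t^2}{2(r+1)}Gv$ is an unbounded solution.
\end{proof}

\subsection{Nonlinear Games and Manifolds of Equilibria}
\begin{theorem}[Nonlinear instability and convergence]\label{thm:nonlin}
Let $F$ be smooth.
\begin{enumerate}
\item[(a)] Suppose $G$ has an eigenvalue outside $\R_{\ge0}$. There is $\delta>0$ such that the initial data for which $|x(t)|\le\delta$ for all large $t$ form a Lebesgue null set.
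\item[(b)] Suppose $F$ vanishes on a smooth submanifold $\M\ni0$ of dimension $\dim\N(G)$. Suppose also that there are matrices $S(p)\succ0$, smooth in $p\in\M$, with $S(p)DF(p)$ symmetric and positive semidefinite. If $r>2$ and $X(t_0)$ is small, then $\sup_t|X(t)|\le C|X(t_0)|$, $x(t)\to x^\infty\in\M$, and
\[
\operatorname{dist}(x(t),\M)+|\dot x(t)|=O(t^{-r/2}),\qquad |x(t)-x^\infty|=O(t^{2-r}+t^{-r/2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part (a), apply Lemma~\ref{lem:growth} to the matrix $A$ of the previous proof. Choose $\delta$ and $T_0\ge t_0$ so that $\|DF(x)-G\|+r/t\le\eta$ for $|x|\le\delta$ and $t\ge T_0$. For an integer $T\ge T_0$, let $E_T$ be the closed set of states at time $T$ whose solutions keep $|x|\le\delta$ on $[T,\infty)$. These solutions satisfy $\dot x=O(t)$, because $\frac d{dt}(t^r\dot x)=-t^rF(x)$.

The difference $\xi$ of two such trajectories satisfies the hypothesis of Lemma~\ref{lem:growth} with $\rho=1$ and does not grow exponentially. Hence $V(\xi(T))\le0$. If $V(e)>0$, each line parallel to $e$ therefore meets $E_T$ at most once, and $E_T$ is null by Fubini's theorem. The flow from $t_0$ to $T$ is a diffeomorphism between open sets, so the preimage of $E_T$ is null. Now take the union over $T$.

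For part (b), let $\psi$ parametrize $\M$, with $\psi(0)=0$. Near the origin the kernel of $DF(p)$ contains $T_p\M$ and has dimension at most $\dim\N(G)$, so it equals $T_p\M$. The range of $DF(p)$ is the $S(p)$-orthogonal complement of this space. Let the columns of $B(y)$ be a smooth $S$-orthonormal basis of the range at $p=\psi(y)$. Then $DF\,B=B\Lambda$, where $\Lambda(y)=B^\top S\,DF\,B$ is symmetric and positive definite.

In the coordinates $x=\psi(y)+B(y)\xi$, equation \eqref{eq:ode} becomes
\[
\ddot y+\frac rt\dot y=O(W^2),\qquad \ddot\xi+\frac rt\dot\xi+\Lambda(y)\xi=O(W^2),
\]
where $W^2=|\dot y|^2+|v|^2+\xi^\top\Lambda(y)\xi$ and $v=\dot\xi+\frac r{2t}\xi$. Since $\dot\xi=v-\frac r{2t}\xi$ and $\dot v=-\frac r{2t}v-\Lambda\xi+O(t^{-2}W+W^2)$,
\[
\frac d{dt}\big(t^rW^2\big)\le C(t^{-2}+W)\,t^rW^2 .
\]
The function $t^{-r/2}$ is integrable. As long as $|y|$ and $t^{r/2}W$ stay below a small constant, we thus get $W\le Ct^{-r/2}|X(t_0)|$ and $|y|\le C|X(t_0)|$. For small data that constant is never reached, so the bounds hold for all $t$. Finally, $\frac d{dt}(t^r\dot y)=O(1)$ gives $\dot y=O(t^{1-r})$, and the rates follow.
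\end{proof}

\begin{remark}[Scope of part (b)]
Let $G$ be diagonalizable with spectrum in $\R_{\ge0}$. The hypotheses of (b) hold if $F$ is linear, as in \cite{paek}, or if $G$ is nonsingular. They also hold if $\M$ exists and the positive eigenvalues of $G$ are simple. In each case a smooth real matrix $P(p)$ diagonalizes $DF(p)$ near $0$, and $S=(PP^\top)^{-1}$ works. Section~\ref{ex:line} shows that the condition $r>2$ and both rates are sharp.
\end{remark}

\subsection{Diagonalizable Jacobian}
Define the \emph{resonance order} of a matrix with positive spectrum by
\[
q=\inf\{|k|_1:\ k\in\Z^N,\ k\cdot\omega=0,\ |k|_1\ge3\}\in\{3,4,\dots,\infty\}.
\]
No relation $k\cdot\omega=0$ has length $|k|_1=1$. A relation of length $2$ means that two frequencies coincide, and doubling it shows $q\le4$. We read $2/(q-2)$ as $0$ when $q=\infty$.

\begin{theorem}[Exact threshold for diagonalizable $G$]\label{thm:diag}
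Let $G$ be diagonalizable with positive spectrum.
\begin{enumerate}
\item[(a)] If $r>2/(q-2)$, then $G$ is $r$-stable. For each $F$, small initial data give
\[
C^{-1}|X(t_0)|\le t^{r/2}|X(t)|\le C|X(t_0)|\qquad(t\ge t_0).
\]
\item[(b)] If $r\le2/(q-2)$, then $G$ is $r$-unstable.
\end{enumerate}
\end{theorem}
\begin{proof}
For part (a), fix an integer $n$ with $3\le n\le q$ and $r(n-2)>2$. Apply Lemma~\ref{lem:nf} with $d=2$ and $K=n$. Consider a resonant monomial of degree $\ell$ with $2\le\ell\le n-2$, and put $k=\alpha-\beta-e_j$. Then $|k|_1\le\ell+1<q$, so $|k|_1\in\{0,2\}$. If $|k|_1=2$, then $q\le4$ and $\ell=2$, which contradicts $|k|_1\equiv\ell+1\pmod2$. Hence $k=0$.

The terms of $p(\cdot,0)$ of degree at most $n-2$ are therefore imaginary multiples of $|w^\beta|^2w_je_j$. They do not change $|w|$, and neither does $i\Omega w$. All other nonlinear terms are $O(|w|^{n-1}+|w|^2/t)$. Along a nonzero small solution, $u=t^{r/2}|w|$ thus satisfies
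\[
\Big|\frac d{dt}\log u\Big|\le C\big(t^{-r(n-2)/2}u^{n-2}+t^{-1-r/2}u\big).
\]
Both powers of $t$ are integrable. If $u(t_0)$ is small, a continuity argument gives $u(t_0)/2\le u(t)\le2u(t_0)$ for all $t$.

For part (b), we take $f$ homogeneous of degree $q-1$. Let $P$ be the resonant part of $i\Omega^{-1}f(\re w)$; it commutes with $e^{i\Omega t}$. By Lemma~\ref{lem:nf}, the vector $u=t^{r/2}e^{-i\Omega t}w$ satisfies
\begin{equation}
\dot u=t^{-r(q-2)/2}\Big[P(u)+O\big(|u|^{q-1}(|w|+1/t)\big)\Big]. \label{eq:u}
\end{equation}
We will find a real homogeneous polynomial $V$ of some degree $\ell$ and a number $\kappa\ge0$ such that the cone $U=\{V>\kappa|u|^\ell\}$ is nonempty and
\begin{equation}
D\big(V/|u|^\ell\big)P>0\ \text{ on }\partial U\setminus\{0\},\qquad DV\,P>0\ \text{ on }\overline U\setminus\{0\}. \label{eq:chetaev}
\end{equation}

This suffices. Suppose the origin is stable, fix a large $T$, and choose a small $u(T)\in U$. It comes from small data at $t_0$, so $|w|+1/t$ is as small as we wish on $[T,\infty)$. By homogeneity and compactness, \eqref{eq:chetaev} survives the error in \eqref{eq:u}. Hence $u$ stays in $U$ and
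\[
\dot V\ge C^{-1}t^{-r(q-2)/2}\,V^{1+(q-2)/\ell}.
\]
As $r(q-2)/2\le1$, $V$ blows up in finite time, a contradiction. It remains to construct $f$ and $V$.

\emph{Case 1: $q=4$ and two frequencies coincide.} Keep only these two coordinates and take $f=\frac83\omega_1(x_2^3,-x_1^3)$. Then $P=(i|u_2|^2u_2,-i|u_1|^2u_1)$. For $V=\im(u_1\bar u_2)$ we get $DV\,P=|u_1|^4+|u_2|^4$, so \eqref{eq:chetaev} holds with $\kappa=0$.

\emph{Case 2: all other cases.} Choose a relation $k$ of length $q$ and keep only the coordinates with $k_j\ne0$. Put $n_j=|k_j|$ and
\[
f_j(x)=2^{q-1}\omega_jk_j\,x^{n-e_j}.
\]
The $j$th component of $i\Omega^{-1}f(\re u)$ is $ik_j(u+\bar u)^{n-e_j}$. A resonant monomial in it gives a relation $k'=\alpha-\beta-e_j$ with $|k'_l|\le n_l$ and $k'_l\equiv k_l\pmod 2$ for all $l$. So $(k+k')/2$ and $(k-k')/2$ are integer relations whose lengths add up to $q$. If both were nonzero, both would have length $2$ by the minimality of $q$, and we would be in Case~1. Hence $k'=\pm k$. Since $k'_j\le n_j-2$, in fact $k'=-\operatorname{sgn}(k_j)k$, and this determines the monomial.

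Set $\zeta_l=u_l$ if $k_l>0$ and $\zeta_l=\bar u_l$ if $k_l<0$. In these coordinates $P$ has components $in_j\bar\zeta^{\,n-e_j}$. It is therefore the Euclidean gradient of $V=\im\zeta^n$, which has degree $\ell=q$. By Sard's theorem, the restriction of $V$ to the unit sphere has a regular value $\kappa$ strictly between $0$ and its maximum. On the sphere, the first quantity in \eqref{eq:chetaev} is the squared norm of the tangential gradient of $V$, which is positive at level $\kappa$. The second is $|\nabla V|^2\ge q^2V^2$. This proves \eqref{eq:chetaev}.
\end{proof}

\subsection{Defective Jacobian}
Label the Jordan blocks of $\Omega$ by $a,b,c,\dots$. Block $a$ has size $m_a$ and frequency $\nu_a$, and $m=\max_am_a$. A \emph{triad} is a triple $(a,b,c)$ of blocks, with repetition allowed, in which one frequency is the sum of the other two. Its \emph{weight} is $m_a+m_b+m_c$. Let $\mu$ be the maximum of $2m$ and the weights of all triads, so that $2m\le\mu\le3m$.

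\begin{theorem}[Thresholds for defective $G$]\label{thm:jordan}
Let $G$ have positive spectrum, with $m\ge2$.
\begin{enumerate}
\item[(a)] If $r>m+\mu-2$, then $G$ is $r$-stable. For each $F$, small initial data give $|X(t)|\le Ct^{m-1-r/2}|X(t_0)|$.
\item[(b)] If $r\le3m-2$, then $G$ is $r$-unstable.
\item[(c)] If $(a,b,c)$ is a triad with $m_c=m$ and $c\notin\{a,b\}$, and $r<2m+m_a+m_b-2$, then $G$ is $r$-unstable.
\end{enumerate}
In particular, if $\mu=2m$ (for example, if there is no triad), then $G$ is $r$-stable if and only if $r>3m-2$.
\end{theorem}
\begin{proof}
(a) Put $\gamma_a=(r+2-m-m_a)/2$ and $\gamma=\min_a\gamma_a=r/2-m+1>0$. Apply Lemma~\ref{lem:nf} with $d=2$ and $K\ge\gamma$. Write $w_a$ for the part of $w$ in block $a$, and set
\[
E(t)=\max_a\ \sup_{t_0\le s\le t}s^{\gamma_a}|w_a(s)| .
\]
Suppose $E=E(t)$ is small. A resonant term of degree two in the equation for $w_a$ is $O(|w_b||w_c|)$ for some triad $(a,b,c)$, and
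\[
\gamma_b+\gamma_c-\gamma_a-m_a=\tfrac12(r+2-m-m_a-m_b-m_c)>0 .
\]
At time $s\le t$, every other nonlinear term is $O(|w|^3+|w|^2s^{-K})=O(E^2s^{-3\gamma})$, and
\[
3\gamma-\gamma_a-m_a\ge r-3m+2>0 .
\]
So the nonlinear terms in block $a$ are $O(E^2s^{-\gamma_a-m_a-\eta})$ for some $\eta>0$. The linear propagator of this block from $s$ to $t$ has norm at most $C(s/t)^{r/2}t^{m_a-1}$. Duhamel's formula gives
\[
|w_a(t)|\le Ct^{m_a-1-r/2}\Big(|w(t_0)|+E^2\int_{t_0}^ts^{\frac{m-m_a}2-1-\eta}\,ds\Big)\le Ct^{-\gamma_a}\big(|w(t_0)|+E^2\big).
\]
Thus $E\le C(|w(t_0)|+E^2)$. For small data, continuity gives $E(t)\le2C|w(t_0)|$ for all $t$.

(b) See the Appendix.

(c) By (b) we may assume $r>3m-2$. With $\gamma=r/2-m+1$ and $M=m_a+m_b$ we then have $0<2\gamma<M$. We let block $c$ drive the other two parametrically. Keep only these blocks, write $x_{a,j}$ and $e_{a,j}$ for the coordinates and basis vectors of block $a$, and take
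\[
f=4x_{c,1}\,\Omega\big(\pm x_{b,1}e_{a,m_a}+x_{a,1}e_{b,m_b}\big)\ \text{ if }a\ne b,\qquad
f=4x_{c,1}x_{a,1}\,\Omega e_{a,m_a}\ \text{ if }a=b .
\]
The sign is chosen below, and is read as $+$ when $a=b$.

Block $c$ evolves linearly. For any $\epsilon>0$, its solution $z_c=\epsilon(m-1)!\,i^{1-m}t^{-r/2}e^{i\Omega t}e_{c,m}$ has initial data $O(\epsilon)$ and satisfies $x_{c,1}=\epsilon t^{-\gamma}(\cos\nu_ct+O(1/t))$. Given this solution, the remaining equations in \eqref{eq:z} are real-linear:
\[
\dot z_a=\Big(i\Omega-\frac r{2t}\Big)z_a+\epsilon t^{-\gamma}\Big[\pm4i\cos(\nu_ct)\re(z_{b,1})\,e_{a,m_a}+O(|z_b|/t)\Big],
\]
and likewise with $a$ and $b$ exchanged and the sign $+$.

Put $\rho=(\epsilon t^{-\gamma})^{2/M}$. Then $\rho\to0$, while $t\rho$ grows like a positive power of $t$. Define $Y_{a,j}=\rho^{m_a/2-j}e^{-i\nu_at}z_{a,j}$, and similarly $Y_{b,j}$. For large $t$ we have $|z_b|\le\rho^{1-m_b/2}|Y|$, so the error above contributes $O(\rho^{m_a-j+1}|Y|/t)$ to $\dot Y_{a,j}$. The damping and the derivative of $\rho$ contribute $O(|Y|/t)$. Hence $\dot Y=\rho\,(A(t)+o(1))Y$, where
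\[
(AY)_{a,j}=iY_{a,j+1}\quad(j<m_a),\qquad (AY)_{a,m_a}=\pm4i\cos(\nu_ct)\,e^{-i\nu_at}\re\big(e^{i\nu_bt}Y_{b,1}\big),
\]
and likewise for $b$. The operator $A(t)$ is a trigonometric polynomial. Let $A_0$ be its mean, and let $Q(t)$ be a bounded primitive of $A-A_0$. Then $Z=(I-\rho Q)Y$ satisfies $\dot Z=\rho\,(A_0+o(1))Z$.

Let $\mathcal C$ be complex conjugation if $\nu_c=\nu_a+\nu_b$, and the identity if $\nu_c=|\nu_a-\nu_b|$. Then $(A_0Y)_{a,m_a}=\pm i\,\mathcal CY_{b,1}$. In terms of $u=Y_{a,1}$ and $v=Y_{b,1}$, the system $dY/ds=A_0Y$ reads
\[
u^{(m_a)}=\pm i^{m_a}\mathcal Cv,\qquad v^{(m_b)}=i^{m_b}\mathcal Cu .
\]
If $a\ne b$, this is equivalent to $u^{(M)}=\sigma u$ with $\sigma^4=1$. Choose the sign so that $\sigma\in\{1,i\}$; as $M\ge2$, there is an exponentially growing solution. If $a=b$, then $\nu_c=2\nu_a$ and the system is $u^{(m_a)}=i^{m_a}\bar u$, with solution $e^{s+i\pi m_a/4}$. In both cases $A_0$ has an eigenvalue of positive real part.

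Lemma~\ref{lem:growth} now gives a solution with $|Z|$ at least a positive multiple of $\exp(\kappa\int^t\rho)$. This exceeds every power of $t$, so $(z_a,z_b)$ is unbounded. By linearity its initial data can be scaled to be arbitrarily small. Since $\epsilon$ is also arbitrary, the origin is unstable.
\end{proof}

\begin{remark}[Sharpness and remaining cases]\label{rem:open}
Parts (a) and (c) meet at $m+\mu-2$ whenever some block of size $m$ appears exactly once in a triad of weight $\mu$. This always happens if $\mu=3m$, because the highest frequency of a triad appears only once. The general bound $4m-2$ is therefore attained for every $m$. When $\mu>2m$ we do not decide the endpoint $r=m+\mu-2$. If, in addition, no triad of weight $\mu$ is of the kind just described, our upper and lower bounds do not meet.
\end{remark}

\begin{corollary}[All matrices, $r\le4$]\label{cor:three}
Let $0<r\le4$. A real matrix $G$ is $r$-stable if it is diagonalizable with positive spectrum and $r>2/(q-2)$. Otherwise it is $r$-unstable. In particular, $G$ is $3$-stable if and only if it is diagonalizable with positive spectrum.
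\end{corollary}
\begin{proof}
Theorems~\ref{thm:diag} and~\ref{thm:jordan}(b) cover positive spectrum, and Theorem~\ref{thm:quad} covers eigenvalues outside $\R_{\ge0}$. If $Gv=0$ with $|v|=1$, take $f=-(v^\top x)^3v$. Then $x=yv$ is a solution whenever $\frac d{dt}(t^r\dot y)=t^ry^3$. Starting at rest from $y=\epsilon>0$, we get $\frac d{dt}(t^r\dot y)\ge\epsilon^3t^r$, so $y$ is unbounded.
\end{proof}

\begin{corollary}[All $N$-player games]\label{cor:N}
Let $N\ge2$. Every $N\times N$ matrix with positive spectrum is $r$-stable if and only if $r>3N-2$. If only quadratic games are considered, the corresponding condition is $r>2N-2$.
\end{corollary}
\begin{proof}
A block appears at most twice in a triad, so $\mu\le2N$ and $m+\mu-2\le3N-2$. Sufficiency follows from Theorems~\ref{thm:diag}(a) and~\ref{thm:jordan}(a). For necessity, apply Theorem~\ref{thm:jordan}(b) to a single block of size $N$. The quadratic statement follows from Theorem~\ref{thm:quad}.
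\end{proof}

\subsection{Summary}
Table~\ref{tab:summary} collects the thresholds for positive spectrum.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Damping That Guarantees Asymptotic Stability}
\label{tab:summary}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Jacobian} & \textbf{Quadratic game} & \textbf{All smooth games} & \textbf{Also necessary?}\\ \hline
diagonalizable & $r>0$ & $r>2/(q-2)$ & yes\\ \hline
$m\ge2$, $\mu=2m$ & $r>2m-2$ & $r>3m-2$ & yes\\ \hline
$m\ge2$, $2m<\mu<3m$ & $r>2m-2$ & $r>m+\mu-2$ & see Remark~\ref{rem:open}\\ \hline
$m\ge2$, $\mu=3m$ & $r>2m-2$ & $r>4m-2$ & up to the endpoint\\ \hline
worst case, $N\ge2$ players & $r>2N-2$ & $r>3N-2$ & yes\\ \hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

\subsection{Unstable: A Game Whose Linearization Converges}
Let $r=3$ and
\[
J_1=2x_1^2+4x_1x_2-\tfrac14x_1^4,\qquad J_2=2x_2^2-2x_1^3x_2 .
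\]
Then $G=\left[\begin{smallmatrix}4&4\\0&4\end{smallmatrix}\right]$ and $\Omega=\left[\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right]$. The origin is a strict local Nash equilibrium, and $F$ is strongly monotone near it. Without the quartic terms, every trajectory converges at rate $O(t^{-1/2})$ by Theorem~\ref{thm:quad}. With them, $f=-x_1^3\Omega e_2$. Up to a rescaling of $x$ this is the nonlinearity used in the Appendix, so the origin is unstable.

\subsection{Resonant Frequencies}
For an integer $n\ge2$, let $F=(x_1+x_1^{n-1}x_2,\ n^2x_2-x_1^n)$. Here $q=n+1$, and up to a rescaling this is the field of Case~2 in the proof of Theorem~\ref{thm:diag}, with $k=(n,-1)$. The origin is therefore asymptotically stable exactly when $r>2/(n-1)$.

If $G$ instead consists of two Jordan blocks of size two, with eigenvalues $1$ and $\lambda>1$, its threshold is $4$ for $\lambda\ne4$ and jumps to $6$ at $\lambda=4$.

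\subsection{Semidefinite: Drift Along a Line of Equilibria}\label{ex:line}
The field $F=(-x_2^2,x_2)$ satisfies the hypotheses on $\M$ in Theorem~\ref{thm:nonlin}(b), with $\M=\R e_1$ and $S=I$. Unless $x_2\equiv0$, Lemma~\ref{lem:hankel} gives $x_2=\epsilon t^{-r/2}(\cos(t-\theta)+O(1/t))$ for some $\epsilon>0$ and $\theta\in\R$. Integrating $\frac d{dt}(t^r\dot x_1)=t^rx_2^2$ yields $\dot x_1\sim\frac12\epsilon^2t^{1-r}$. So $x_1$ diverges for $r\le2$, and for $r>2$ it converges at the exact rate $t^{2-r}$. At $r=3$ the limit is approached like $t^{-1}$, more slowly than the $t^{-3/2}$ of the quadratic case.

\section{Conclusion}\label{sec:conclusion}
For NAGD in games, convergence of the linearized dynamics does not imply local stability. The additional damping required is governed by the Jordan blocks of the Jacobian and the resonances among its frequencies. At $r=3$, the diagonalizability assumed in \cite{paek} is unnecessary for quadratic games, but it is necessary for the Jacobian alone to guarantee stability in smooth games. The cases in Remark~\ref{rem:open} and the corresponding thresholds in discrete time are not resolved here.

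\section*{Use of Generative AI}
The text and proofs of this paper were produced by the AI model Claude. No result relies on numerical computation.

\appendices
\section{Proof of Theorem~\ref{thm:jordan}(b)}

\begin{proof}
Keep a single block of size $m\ge2$ and frequency $\nu$. Take $f=\pm\frac83x_1^3\,\Omega e_m$, with the sign for which $\sigma=\pm i^m$ belongs to $\{1,i\}$. Apply Lemma~\ref{lem:nf} with $d=3$ and put $y_j=i^{j-1}e^{-i\nu t}w_j$. For small $y$,
\begin{equation}
\dot y=-\frac r{2t}y+P(y)+O\big(|y|^3(|y|+1/t)\big),\qquad P(y)=(y_2,\dots,y_m,\sigma|y_1|^2y_1). \label{eq:y}
\end{equation}
Define weights, dilations, and a homogeneous size by
\[
\beta_j=\frac m2+j-1,\qquad D_\lambda y=(\lambda^{\beta_j}y_j)_{j=1}^m,\qquad [y]=\max_j|y_j|^{1/\beta_j}.
\]
Then $P(D_\lambda y)=\lambda D_\lambda P(y)$ and $[D_\lambda y]=\lambda[y]$. For $\lambda\ge1$, let $Y(s)=D_\lambda y(t)$ with $t=t_1+\lambda s$. Since $|y|\le\lambda^{-m/2}|Y|$ and $\|\lambda D_\lambda\|=\lambda^{3m/2}$,
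\begin{equation}
\frac{dY}{ds}=-\frac{r\lambda}{2t}Y+P(Y)+O(1/\lambda+1/t) \label{eq:scaled}
\end{equation}
uniformly for $Y$ in a bounded set. We construct a cone in which the limiting forms of \eqref{eq:scaled} grow, and then show that small solutions of \eqref{eq:y} reach it.

\medskip\noindent\emph{Step 1: an invariant cone.}
Let $\Sigma\subset\C$ be the closed sector $|\arg W-\frac12\arg\sigma|\le\pi/4$, including $0$. It is convex, lies in $\{\re W\ge0\}$, and is invariant under $W\mapsto\sigma\overline W$. It contains $1$, and $1+\sigma$ is an interior point. Put
\[
\K=\{y\ne0:\ \bar y_jy_k\in\Sigma\ \text{ for all }j<k\}.
\]
Let $\K^\circ$ be the open subset on which all these products are interior to $\Sigma$. Both sets are invariant under positive rescaling of the coordinates and under multiplication by nonzero complex numbers, and $\K\cup\{0\}$ is closed. Consider
\begin{equation}
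\dot u=(u_2,\dots,u_m,\sigma\chi(t)u_1),\qquad u(t_1)\in\K, \label{eq:chain}
\end{equation}
with $\chi\ge0$ continuous. We claim:
\begin{enumerate}
\item[(I)] $u$ stays in $\K$, and every $|u_j|$ is nondecreasing.
\item[(II)] If $\chi>0$ wherever $u_1\ne0$, then $u(t)\in\K^\circ$ for $t>t_1$, and $|u_m|$ is strictly increasing.
\end{enumerate}
Put $W_{jk}=\bar u_ju_k$ for $j\le k\le m$, and $W_{j,m+1}=\chi\sigma\overline{W_{1j}}$. Then
\[
\dot W_{jk}=W_{j+1,k}+W_{j,k+1}\quad(j<k\le m),\qquad \dot W_{jj}=2\re W_{j,j+1}.
\]
The right side of this real-linear system maps the closed convex cone $\{W_{jj}\ge0,\ W_{jk}\in\Sigma\}$ into itself. By Picard iteration, $W$ stays in that cone, and so does $\dot W$. This proves (I).

For (II), let $t>t_1$. If $u_j(t)=0$, then $u_j$ vanishes on $[t_1,t]$ by (I). Differentiating shows that $u_{j+1},\dots,u_m$ and $\chi u_1$ vanish there. Then so does $u_1$, and hence $u$, which is impossible. Thus all $u_j$ and $\chi$ are nonzero after time $t_1$.

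Suppose next that $W_{jk}(t)\in\partial\Sigma$ for some $j<k\le m$. Choose a nonzero real-linear functional $\ell$ that is nonnegative on $\Sigma$ and vanishes at $W_{jk}(t)$. The function $\ell(W_{jk})$ is nonnegative and nondecreasing, so it vanishes on $[t_1,t]$. By the differential equation, so do $\ell(W_{j+1,k})$ and $\ell(W_{j,k+1})$. Raising the first index repeatedly gives $\ell(W_{kk})=0$, so $\ell(1)=0$. Raising the second gives $\ell(\sigma\overline{W_{1j}})=0$ on $[t_1,t]$. Now raise the first index of $W_{1j}$, using the functional $W\mapsto\ell(\sigma\overline W)$; this gives $\ell(\sigma)=0$. Hence $\ell$ vanishes at the interior point $1+\sigma$, a contradiction. So $u(t)\in\K^\circ$, and $\dot W_{mm}=2\chi\re(\sigma\overline{W_{1m}})>0$.

\medskip\noindent\emph{Step 2: growth in the limiting equations.}
Consider solutions starting in $\K$ of
\begin{align}
dY/ds&=P(Y), && s\ge0, \label{eq:M0}\\
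dY/ds&=-\frac r{2s}Y+P(Y), && s\ge1. \label{eq:M1}
\end{align}
The functions $u=Y$ and $u=s^{r/2}Y$, respectively, solve \eqref{eq:chain} with $\chi=|Y_1|^2$. So (I) and (II) apply. We claim that $[Y]$ is unbounded for \eqref{eq:M0}, and $s[Y]$ is unbounded for \eqref{eq:M1}, on the maximal interval of existence.

If $[Y]$ is bounded in \eqref{eq:M0}, the solution is global and $|Y_m|$ increases to a finite positive limit. A limit point of $Y(n)$ lies in $\K$ and starts a solution with constant $|Y_m|$, contrary to (II).

If $s[Y]$ is bounded in \eqref{eq:M1}, the solution is global and $|u_m|=O(s^{r/2-\beta_m})$, where $2\beta_m=3m-2$. For $r<3m-2$ this contradicts (II). For $r=3m-2$, $|u_m|$ increases to a finite positive limit. The functions $D_nY(ns)$ solve \eqref{eq:M1} and are bounded at $s=1$. A subsequence converges, for $s$ near $1$, to a solution in $\K$ with constant $s^{r/2}|Y_m|$. This again contradicts (II).

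\medskip\noindent\emph{Step 3: an escape criterion.}
We claim that for large $L$ no solution of \eqref{eq:y} satisfies
\begin{equation}
y(t_1)\in\K,\qquad t_1[y(t_1)]\ge L,\qquad [y(t)]\le1/L\ \text{ for all }t\ge t_1. \label{eq:escape}
\end{equation}
By Step~2 and (II), equation \eqref{eq:M0} carries each point of the compact set $\K\cap\{[Y]=1\}$ into the open set $\K^\circ\cap\{[Y]>2\}$. Gronwall's inequality and a finite cover give $R,\eta>0$ such that this remains true under every perturbation of \eqref{eq:M0} that has size at most $\eta$ while $|Y|\le R$.

Assume \eqref{eq:escape} and use \eqref{eq:scaled} with $\lambda=1/[y(t_1)]$. Then $1/\lambda$, $\lambda/t$, and $1/t$ are all at most $1/L$, so for large $L$ the perturbation is admissible. Hence there is $t_2>t_1$ with $y(t_2)\in\K$ and $[y(t_2)]>2[y(t_1)]$. Now \eqref{eq:escape} holds with $t_2$ in place of $t_1$. Repeated doubling contradicts $[y]\le1/L$. Fix such an $L$.

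\medskip\noindent\emph{Step 4: small solutions approach the cone.}
Assume, for contradiction, that the origin is stable. All solutions with small data then keep $[y]\le1/L$. We find such solutions $y^n$ and times $T_n\to\infty$ with
\begin{equation}
D_{T_n}y^n(T_n)\to Y^*\in\K. \label{eq:entry}
\end{equation}
Put $Z(t)=D_ty(t)$, and let a prime denote $t\,d/dt$. For small $Z$, \eqref{eq:y} and $m\ge2$ give
\[
Z_j'=(\beta_j-r/2)Z_j+P_j(Z)+O(|Z|^3/t).
\]
Let $v_j=Z_j/Z_m$, so that $v_m=1$, and write $v=(v_1,\dots,v_{m-1})$. While $v$ is bounded,
\begin{align}
v_j'&=-(m-j)v_j+v_{j+1}-\sigma|Z_1|^2v_1v_j+O(|Z|^2/t)\qquad(j<m), \label{eq:v}\\
(\log|Z_m|)'&=\tfrac12(3m-2-r)+|Z_1|^2\re(\sigma v_1)+O(|Z|^2/t). \label{eq:Zm}
\end{align}
The affine part of \eqref{eq:v} vanishes at $v_j^*=1/(m-j)!$. Its eigenvalues are $-1,\dots,-(m-1)$, so it contracts at rate $1$ in a suitable Hermitian norm $\|\cdot\|$.

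Start from $Z(t_0)=\epsilon(v^*,1)$ with small $\epsilon>0$. Then $y(t_0)$ has positive entries and lies in $\K$. Let $u$ solve \eqref{eq:chain} with $\chi=|y_1|^2$ and $u(t_0)=y(t_0)$, and put $\hat v_j=t^{j-m}u_j/u_m$. By (I), $\hat v$ is well defined and $(\hat v,1)\in\K$; in particular, $\re(\sigma\hat v_1)\ge0$. Since $t^m\chi=|Z_1|^2$, the vector $\hat v$ solves \eqref{eq:v} without the error term, with the same coefficient $|Z_1|^2$ and with $\hat v(t_0)=v^*$.

Fix a small $\theta>0$, independent of $\epsilon$. As long as $|Z|\le\theta$, the ball $\|v-v^*\|\le1$ is invariant for both equations, $Z_m$ does not vanish, and
\[
\|v-\hat v\|'\le-\tfrac12\|v-\hat v\|+C/t
\]
almost everywhere. Hence $\|v-\hat v\|\le Ct^{-1/2}$, with $C$ independent of $\epsilon$. Since $r\le3m-2$, \eqref{eq:Zm} now gives $(\log|Z_m|)'\ge-Ct^{-1/2}$. Therefore $|Z_m|\ge\epsilon/C$ on the same time interval.

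If one of these solutions keeps $|Z|<\theta$ forever, use it for every $y^n$, with any $T_n\to\infty$. Otherwise take $\epsilon_n\to0$ and let $T_n$ be the first time at which $|Z|=\theta$; continuous dependence gives $T_n\to\infty$. In both cases $Z(T_n)$ is bounded, is bounded away from zero, and differs by $o(1)$ from the point $Z_m\cdot(\hat v,1)$ of $\K$. A subsequence satisfies \eqref{eq:entry}.

\medskip\noindent\emph{Step 5: conclusion.}
Let $Y$ solve \eqref{eq:M1} with $Y(1)=Y^*$. By Step~2 and (II), there is $s>1$ with $Y(s)\in\K^\circ$ and $s[Y(s)]>L$. Equation \eqref{eq:scaled} with $t_1=0$ and $\lambda=T_n$, together with Gronwall's inequality, gives $D_{T_n}y^n(T_ns)\to Y(s)$. For large $n$, the solution $y^n$ therefore satisfies \eqref{eq:escape} at time $T_ns$. This contradicts Step~3, so the origin is unstable.
\end{proof}

\end{document}
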